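# THE EXCEPTIONAL SET IN THE STRONG LAW FOR KERNEL ESTIMATORS OF A REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

## Summary

We study the random set of continuity points at which the Nadaraya–Watson estimator fails to converge to the regression function. Suppose that the design density is bounded, that the conditional tails of the response are comparable with the tail of one integrable variable, and that the bandwidth changes by a bounded factor on dyadic blocks. The kernel is almost everywhere continuous, with a bounded integrable radial majorant which has bounded support unless the tail is regular. We obtain 1) a necessary and sufficient condition for convergence at all points of a given Borel set simultaneously, and 2) a zero–full law for the Hausdorff measures of the exceptional set. For radial nonincreasing kernels and bandwidths not smaller than $n^{-\lambda}$, $0<\lambda<1/d$, we also obtain 3) a sharp bound on the exceptional set among the regular points of an arbitrary distribution, under a moment of order $p>1$ alone.

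## 1. Introduction

Consider independent copies $(X_i,Y_i)$ of a random vector $(X,Y)\in\mathbb R^d\times\mathbb R$ with $\mathrm E|Y|<\infty$, and fix a Borel version of $\eta(x)=\mathrm E(Y\mid X=x)$. Writing $K_{x,h}(u)=K((x-u)/h)$, the Nadaraya–Watson estimator is

$$\tilde\eta_n(x)=\sum_{i=1}^nY_iK_{x,h(n)}(X_i)\Big/\sum_{i=1}^nK_{x,h(n)}(X_i),\tag{1.1}$$

with the value 0 if the denominator vanishes. The kernel may change sign. We require that

1° $K$ is Borel measurable and continuous almost everywhere, and $\int K(u)\,du=1$;

2° $|K(u)|\le C_0H(|u|)$, where $H:[0,\infty)\to[0,1]$ is nonincreasing and $\int H(|u|)\,du<\infty$.

The bandwidth need not be monotone. We require that

1′ $h(n)\to0$ and $nh(n)^d\to\infty$;

2′ $\Lambda^{-1}\le h(n')/h(n)\le\Lambda$ for $n\le n'\le2n$, with a constant $\Lambda$.

Nadaraya [3] proved uniform strong consistency for bounded $Y$. Noda [6], using the kernels of Parzen [1] with $d=1$, stated for integrable $Y$ that

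$$\mathrm P\{\tilde\eta_n(x)\to\eta(x)\}=1\tag{1.2}$$

at each fixed continuity point $x$ where the design density is positive. (His hypotheses need a correction; see Remark 2.1.)

Later work took two directions. Devroye [7] and Greblicki, Krzyżak and Pawlak [10] proved (1.2) at almost every point of an arbitrary design when $Y$ is bounded. Stute [11] and Kozek, Leslie and Schuster [14] treated unbounded $Y$, and Dony and Einmahl [20] obtained rates at a fixed point uniformly in the bandwidth. In the other direction, Mack and Silverman [9] and Einmahl and Mason [17] proved convergence uniformly in $x$ under stronger moment or bandwidth conditions.

The null event in (1.2) depends on $x$. When the pointwise theorems apply and the uniform ones do not, a typical sample may therefore have points of divergence, about which Fubini's theorem says only that they form a null set. The purpose of this paper is to determine their size and the sets which they meet.

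Let $Z>1$ be an integrable random variable, and put $T(y)=\mathrm P(Z>y)$.

ASSUMPTION (A). $X$ has a bounded density $g$, and $\mathrm P(|Y|>C_0y\mid X)\le C_0T(y)$ for $y\ge1$. If $H$ has unbounded support, then in addition $yT(y)\le C_0\,y'T(y')$ for $y\ge y'\ge1$.

ASSUMPTION (B). For some $c_0>0$, $\mathrm P(|Y-\eta(X)|>c_0y\mid X)\ge c_0T(y)$ for $y\ge1$.

Assumption (B) is used only for converse statements. As an example, let $Y=\eta(X)+\sigma(X)\zeta$, where $\eta$, $\sigma$ and $1/\sigma$ are bounded and $\zeta$ is any nondegenerate centred variable independent of $X$. Then both conditional tail inequalities hold with $Z=2+|\zeta|$.

Let $G$ be the set of points at which $g$ and $\eta$ are continuous and $g$ is positive. The *exceptional set* is

$$D=\{x\in G:\ \tilde\eta_n(x)\not\to\eta(x)\}.$$

Our criteria use $r_m=h(2^m)$, $b_m=2^mr_m^d$ and the functions

$$\theta(y)=\min\{e^{-1},yT(y)\},\qquad R(t)=\sup_{1\le y\le t}\theta(y)^{t/y},\tag{1.3}$$

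with $R(t)=1$ for $t<1$. The term $\theta(y)^{t/y}$ accounts for $t/y$ responses of size $y$ falling in one window.

Let $N(A,r)$ be the least number of closed balls of radius $r$ covering $A$. Call a bounded set $A$ *$\varepsilon$-thin* if $\sum_mN(A,r_m)R(\varepsilon b_m)<\infty$, and consider the condition

(C) for every $\varepsilon\in(0,1]$, $A$ is covered by countably many $\varepsilon$-thin sets.

Under (A) and (B) our main theorems are as follows. For every Borel set $A\subset G$,

$$\mathrm P\{\tilde\eta_n(x)\to\eta(x)\text{ for all }x\in A\}=\begin{cases}1&\text{if (C) holds},\\0&\text{otherwise}.\end{cases}\tag{1.4}$$

If $G$ has an interior point and $\varphi$ is a gauge with $\varphi(r)/r^d$ nonincreasing, then the Hausdorff measure of $D$ satisfies

$$\mathcal H^\varphi(D)=0\ \text{a.s.}\iff\sum_m\varphi(r_m)r_m^{-d}R(\varepsilon b_m)<\infty\ \text{ for all }\varepsilon\in(0,1].\tag{1.5}$$

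Otherwise $D$ has full $\mathcal H^\varphi$-measure in every open subset of $G$. The case $A=\{x\}$ of (1.4) is a necessary and sufficient condition for (1.2).

In Section 5 we drop (A), (B) and the existence of a density, and take $K$ radial and nonincreasing. If $h(n)\to0$, $h(n)\ge n^{-\lambda}$ and $\mathrm E|Y|^p<\infty$ with $1<p\le1/(1-\lambda d)$, then almost surely the estimator converges at all regular points outside a set of $s$-dimensional Hausdorff measure zero, where

$$s=\frac{1-p(1-\lambda d)}{\lambda}<d.\tag{1.6}$$

Almost every point of the design is regular, and $s$ cannot be lowered.

We know of no earlier result on the size of $D$ of this kind. The closest is the theorem of Deheuvels and Mason [13] on the dimension of the points of exceptional oscillation of the empirical process, which follows Orey and Taylor [5]. It concerns fluctuations on the Gaussian scale, not failure of consistency. Exceptional sets generated by large jumps appear in Jaffard's study [15] of Lévy processes. The category argument and the countable decompositions in Section 3 are modelled on Khoshnevisan, Peres and Xiao [16] and Khoshnevisan, Levin and Méndez-Hernández [19]. Section 4 uses the mass transference principle of Beresnevich and Velani [18].

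The probability space is taken complete, so that suprema over the Borel families below are measurable. $B(x,r)$ is a closed ball, and $C,c$ are positive constants which may change from line to line. Conditions 1°, 2°, 1′ and 2′ are in force in Sections 2–4.

## 2. Convergence of $\tilde\eta_n$ on a given set with probability one

LEMMA 2.1. *For $t\ge1$ and $q\ge1$,*

$$\max\{e^{-t},\theta(t)\}\le R(t)\le\min\{e^{-1},\ C_q\,t\,\mathrm E\min(1,Z/t)^q\}.$$

*In particular $R(t)\to0$ as $t\to\infty$.*

PROOF. For the lower bound take $y=1$ and $y=t$ in (1.3). For $1\le y\le t$ we have $\theta(y)^{t/y}\le e^{-1}$ and

$$\theta(y)^{t/y}\le yT(y)e^{1-t/y}\le C_q\,t\,(y/t)^qT(y)\le C_q\,t\,\mathrm E\min(1,Z/t)^q .$$

The last assertion follows by dominated convergence with $q=2$. ∎

The next lemma uses truncation and an exponential bound, in the manner of Fuk and Nagaev [4].

LEMMA 2.2. *Suppose that $H$ and $T$ satisfy the last sentence of* (A). *Let $(X_i,V_i)$ be independent copies of any pair $(X,V)$ such that $X$ has a density $g_1\le C_1$ and*

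$$g_1(u)\,\mathrm P(|V|>C_1y\mid X=u)\le C_1T(y)\qquad(y\ge1).\tag{2.1}$$

*Put*

$$\Delta_{m,z}(V)=\sup\Big|\sum_{i=1}^n\{V_iK_{x,h}(X_i)-\mathrm E\,VK_{x,h}(X)\}\Big|,$$

*the supremum being over $n\le2^m$, $x\in B(z,r_m)$ and $r_m/\Lambda\le h\le\Lambda r_m$. For every $\delta>0$ there are $\varepsilon\in(0,1]$, $C$ and $m_0$, depending on the law of $(X,V)$ only through $C_1$, such that*

$$\mathrm P\{\Delta_{m,z}(V)>\delta b_m\}\le CR(\varepsilon b_m)\qquad(z\in\mathbb R^d,\ m\ge m_0).$$

PROOF. Write $r=r_m$ and $b=b_m$.

I. *Reduction to a single sum.* In the variable $w=(u-z)/r$, the kernels concerned are $K((v-w)/\sigma)$ with $|v|\le1$ and $1/\Lambda\le\sigma\le\Lambda$. Take their infimum $f^-(w)$ and supremum $f^+(w)$ over a small open neighbourhood of a given $(v,\sigma)$. These functions are semicontinuous, because a small change in $w$ can be compensated by a change in $v$. Their absolute values are at most $C_0H^*(w)$, where

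$$H^*(w)=H\big((|w|-2)_+/(2\Lambda)\big)$$

is integrable. By 1°, $f^+-f^-\to0$ almost everywhere as the neighbourhood shrinks. By dominated convergence and compactness, finitely many pairs $(f^-,f^+)$, with $\int(f^+-f^-)$ as small as we please, enclose all the kernels.

Now $VK_{x,h}(X)$ lies between $V^+f^--V^-f^+$ and $V^+f^+-V^-f^-$, where $f^\pm$ are evaluated at $(X-z)/r$. By (2.1), $g_1(u)\mathrm E(|V|\mid X=u)\le C$. Hence the means of these two variables can be made to differ by at most $\delta r^d/2$. After division by a constant and a change of $\delta$, it is therefore enough to prove

$$\mathrm P\Big\{\max_{n\le2^m}\Big|\sum_{i\le n}(W_i-\mathrm EW)\Big|>\delta b\Big\}\le CR(\varepsilon b)\tag{2.2}$$

for $\delta\le1$ and independent copies of any $W$ with $|W|\le|V|H^*((X-z)/r)/C_1$.

For such $W$ we have $\mathrm E|W|\le Cr^d$ and, with $T(\infty)=0$,

$$\mathrm P(|W|>y)\le C_1r^d\int T(y/H^*(w))\,dw\le Cr^dT(y)\qquad(y\ge1).\tag{2.3}$$

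Indeed, if $H$ has bounded support, the integrand is at most $T(y)$ and vanishes off a fixed ball. Otherwise it is at most $C_0H^*(w)T(y)$.

II. *Truncation.* Let $t=\varepsilon b$, where $\varepsilon$ is chosen below, and take $m$ so large that $t\ge1$. Write $R(t)=e^{-\tau t}$. By Lemma 2.1, $0<\tau\le1$. Since $yT(y)\le\mathrm EZ$, the definition (1.3) gives

$$yT(y)\le C\theta(y)\le Ce^{-\tau y}\qquad(1\le y\le t).\tag{2.4}$$

Put $W'=W1\{|W|\le t\}$. By (2.3) and (2.4), the probability that $W_i\ne W_i'$ for some $i\le2^m$ is at most $CbT(t)\le C\varepsilon^{-1}R(t)$. Also, for large $m$,

$$2^m\mathrm E|W-W'|\le Cb\,\mathrm E[Z;Z>t]\le\delta b/2 .$$

III. *The truncated sum.* Let $0<\nu\le1/2$, $\xi=\nu\tau$ and $\chi(y)=e^{\xi y}-1-\xi y$. We have $\chi(y)\le\xi^2y$ on $[0,1]$, and $\chi'(y)\le\xi^2ye^{\xi y}$ for $y\ge0$. Thus

$$\mathrm E\chi(|W'|)\le Cr^d\xi^2\Big(1+\int_1^te^{\xi y}\,yT(y)\,dy\Big)\le C_2\nu^2\tau r^d,$$

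where $C_2$ does not depend on $\nu$ or $\varepsilon$. It follows that $\mathrm E\exp\{\pm\xi(W'-\mathrm EW')\}\le\exp(C_2\nu^2\tau r^d)$. Doob's inequality gives

$$\mathrm P\Big\{\max_{n\le2^m}\Big|\sum_{i\le n}(W_i'-\mathrm EW')\Big|>\frac{\delta b}2\Big\}\le2\exp\{-\nu\tau b(\delta/2-C_2\nu)\}.$$

Choose $\nu=\min\{1/2,\delta/(4C_2)\}$ and $\varepsilon=\nu\delta/4$. The right side is then at most $2e^{-\tau t}=2R(t)$, and (2.2) follows. ∎

Under (A), the lemma applies to $V=1$ and $V=Y$ with a common $C_1$. Call $z$ *$(m,\delta)$-bad* if $\max\{\Delta_{m,z}(1),\Delta_{m,z}(Y)\}>\delta b_m$. Then, for large $m$ and all $z$,

$$\mathrm P\{z\text{ is }(m,\delta)\text{-bad}\}\le C_\delta R(\varepsilon_\delta b_m).\tag{2.5}$$

Let $D_\delta$ be the set of $x$ such that, for infinitely many $m$, every $z\in B(x,r_m)$ is $(m,\delta)$-bad.

LEMMA 2.3. *Under* (A), $D\subset\bigcup_{l\ge1}D_{1/l}$.

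PROOF. Let $\tilde k_n(x)$ and $\tilde g_n(x)$ be the numerator and denominator of (1.1), each divided by $nh(n)^d$. For $2^{m-1}<n\le2^m$, condition 2′ gives $r_m/\Lambda\le h(n)\le\Lambda r_m$ and $nh(n)^d\ge b_m/(2\Lambda^d)$. Hence, if $x$ belongs to no $D_{1/l}$,

$$\tilde k_n(x)-\mathrm E\tilde k_n(x)\to0,\qquad\tilde g_n(x)-\mathrm E\tilde g_n(x)\to0 .$$

The functions $g$ and $g\eta$ are essentially bounded. For $x\in G$, dominated convergence therefore gives $\mathrm E\tilde k_n(x)\to g(x)\eta(x)$ and $\mathrm E\tilde g_n(x)\to g(x)>0$. ∎

THEOREM 2.1. *Suppose that* (A) *holds and that $A\subset G$ satisfies* (C). *Then, with probability one, $\tilde\eta_n(x)\to\eta(x)$ for all $x\in A$.*

PROOF. Fix $\delta=1/l$ and an $\varepsilon_\delta$-thin set $A'$. For each $m$, cover $A'$ by $N(A',r_m)$ balls of radius $r_m$. By (2.5) and the Borel–Cantelli lemma, almost surely none of their centres is $(m,\delta)$-bad for large $m$. Thus $A'\cap D_\delta=\emptyset$. Countably many such sets cover $A$, and Lemma 2.3 completes the proof. ∎

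*Remark 2.1.* Condition 2″ of [6], as printed, requires $\sum_{n\ge m}1/(n^2h(n))=O(m^{-1-\alpha})$ with $\alpha>0$, which is incompatible with $h(n)\to0$. For the bandwidths $h(n)=n^{-\lambda}$, $0<\lambda<1$, intended there, the continuity hypotheses of [6] do not imply (1.2). Some control of the conditional tails, as in (A), is needed.

To see this, let $X$ be uniform on $[-1,1]$ and $K=\frac121_{[-1,1]}$. Let $Y$ be uniform on $[0,1]$, except that when $r_{m+1}<|X|\le r_m$, $m\ge1$, it is shifted by $\sqrt m\,b_m$ with probability $1/(mb_m)$. Then $\eta$ is bounded, and $g$, $\eta$ and the joint density $f(\cdot,y)$ are continuous at 0.

With probability at least $c/m$, the block $2^{m-1}<i\le2^m$ contains a shifted observation with $r_{m+1}<|X_i|\le r_m$. The blocks are independent, so this happens infinitely often. By Chebyshev's inequality and the Borel–Cantelli lemma, eventually at most $2b_m$ of the first $2^m$ observations have $|X_i|\le r_m$. Hence $\tilde\eta_{2^m}(0)\ge\sqrt m/2$ infinitely often.

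*Remark 2.2.* The continuity requirement in 1°, absent from [1] and [6], cannot simply be omitted. If $K$ is set equal to zero on a dense $G_\delta$ set of measure zero, both sums in (1.1) vanish for all $n$ on a comeagre set of $x$.

## 3. Necessity of the condition (C)

The following lemma produces whole balls on which the error is large, with the frequency given by the same function $R$.

LEMMA 3.1. *Suppose that* (A) *and* (B) *hold. Let $x_0\in G$ and $\varepsilon\in(0,1]$. There are $a\in(0,1/2)$, $\gamma>0$ and an open ball $U$ centred at $x_0$ with the following property. Let $F_m\subset U$ be nonrandom finite sets, each with mutual distances at least $r_m$, such that $\sum_m|F_m|R(\varepsilon b_m)=\infty$. Then, with probability one, for infinitely many $m$ there is $z\in F_m$ such that*

$$|\tilde\eta_{2^m}(x)-\eta(x)|\ge\gamma\quad\text{for all }x\in B(z,ar_m).\tag{3.1}$$

PROOF. By 1° there are $u_0$, $\kappa>0$ and $a_0\in(0,1/2)$ such that $K\ge\kappa$ on $B(u_0,2a_0)$. The number $a\le a_0$ is fixed in II below. The constants $C,c,c_1$ do not depend on it. Write $r=r_m$, $b=b_m$, $t=\varepsilon b$, $K_x=K_{x,r}$ and $g_0=g(x_0)$. Throughout, $m$ is sufficiently large, depending on $a$.

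By continuity and dominated convergence there is an open ball $U'$ centred at $x_0$ such that, for $x,u\in U'$,

$$\begin{gathered}g(u)\ge g_0/2,\qquad|\eta(u)-\eta(x)|\le c_0/2,\\ \mathrm EK_x(X)\ge g_0r^d/2,\qquad|\mathrm E(Y-\eta(x))K_x(X)|\le a^dr^d.\end{gathered}\tag{3.2}$$

Let $U$ be the concentric ball of half the radius. For $z\in U$, the balls $B(z,ar)$ and $Q_z=B(z-ru_0,ar)$ lie in $U'$. Moreover $K_x(u)\ge\kappa$ for $x\in B(z,ar)$ and $u\in Q_z$.

I. *A cluster of responses.* Choose $y\in[1,t]$ with $\theta(y)^{t/y}\ge R(t)/2$. By (B) there is a sign $\sigma=\pm1$ such that the set

$$\Gamma=\Gamma_{m,z}=\{(u,v):u\in Q_z,\ \sigma(v-\eta(u))>c_0y\}$$

has probability $\pi\ge ca^dr^dT(y)$. Also $\pi\le1/2$.

For an integer $1\le j\le b/y$, let $A_{m,z}$ be the event that at least $j$ observations with $2^{m-1}<i\le2^m$ fall in $\Gamma$. Form $j$ disjoint groups of these indices, each of size at least $2^{m-2}/j$. Each group contains an observation in $\Gamma$ with probability at least

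$$\tfrac12\min(1,2^{m-2}\pi/j)\ge c_1a^d\theta(y),\qquad0<c_1<1 .$$

Hence $\mathrm P(A_{m,z})\ge(c_1a^d\theta(y))^j$. We now take

$$L=1+\log\frac1{c_1a^d},\qquad j=\max\{1,\lfloor t/(Ly)\rfloor\},$$

so that $t/(2Ly)\le j\le b/y$. Since $\theta(y)\le e^{-1}$, we have $c_1a^d\theta(y)\ge\theta(y)^L$. If $t\ge Ly$, this gives $\mathrm P(A_{m,z})\ge\theta(y)^{Lj}\ge\theta(y)^{t/y}$. If $t<Ly$, then $j=1$ and $\mathrm P(A_{m,z})\ge c_1a^d\theta(y)^{t/y}$. In both cases

$$\mathrm P(A_{m,z})\ge c_1a^dR(\varepsilon b_m)/2.\tag{3.3}$$

II. *The remaining observations.* Condition on $I=\{i\le2^m:(X_i,Y_i)\in\Gamma\}$, which determines whether $A_{m,z}$ occurs. The observations with $i\notin I$ are then independent with law $\mathrm P(\cdot\mid\Gamma^c)$. This law is at most twice the original one, so Lemma 2.2 applies to it with a fixed $C_1$, for $V=1$ and $V=Y$.

Take $\delta=a^d$ in that lemma. With conditional probability $1-o(1)$, uniformly in $z$ and $I$, the sums $\sum_{i\notin I}K_x(X_i)$ and $\sum_{i\notin I}Y_iK_x(X_i)$ are within $a^db$ of their conditional means for all $x\in B(z,ar)$. Let $E_{m,z}$ be the intersection of this event with $A_{m,z}$. Then

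$$\mathrm P(E_{m,z})\ge(1-o(1))\,\mathrm P(A_{m,z})\quad\text{uniformly in }z.\tag{3.4}$$

We have $\mathrm E[1+|Y|;X\in Q_z]\le Ca^dr^d$. For small $a$, (3.2) therefore yields

$$|\mathrm E[(Y-\eta(x))K_x(X)\mid\Gamma^c]|\le Ca^dr^d,\qquad g_0r^d/4\le\mathrm E[K_x(X)\mid\Gamma^c]\le Cr^d .$$

On $E_{m,z}$ we have $y|I|\ge\varepsilon b/(2L)$. Since $a^dL\to0$ as $a\to0$, we can fix $a$ so small that, on $E_{m,z}$ and for all $x\in B(z,ar)$,

$$\sigma\sum_{i\le2^m}(Y_i-\eta(x))K_x(X_i)\ge\frac{\kappa c_0}2y|I|-Ca^db\ge\frac{\kappa c_0}4y|I| .$$

We also require $a^d<g_0/4$. As $\kappa\ge g_0r^d/4$ for large $m$,

$$0<(g_0/4-a^d)b\le\sum_{i\le2^m}K_x(X_i)\le C(|I|+b)\le C(1+2L/\varepsilon)\,y|I| .$$

Dividing, we see that $E_{m,z}$ implies (3.1), with $\gamma$ independent of $m$ and $z$.

III. *Infinitely many clusters.* Events $A_{m,z}$ with different $m$ are independent. For distinct $z,z'\in F_m$, the sets $\Gamma_{m,z}$ and $\Gamma_{m,z'}$ are disjoint. Given that $l$ observations of the block fall in the first set, the number in the second is binomial with $2^{m-1}-l$ trials and a fixed success probability. It is thus stochastically decreasing in $l$, and so

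$$\mathrm P(A_{m,z}\cap A_{m,z'})\le\mathrm P(A_{m,z})\mathrm P(A_{m,z'}).$$

Let $s_M$ be the sum of $\mathrm P(A_{m,z})$ over $z\in F_m$ and all sufficiently large $m\le M$. By (3.3), $s_M\to\infty$. By (3.4), the corresponding sum of the $\mathrm P(E_{m,z})$ is $(1-o(1))s_M$. The double sum of the $\mathrm P(E_{m,z}\cap E_{m',z'})$ is at most $s_M+s_M^2$.

The inequality of Kochen and Stone [2] states that if $\sum\mathrm P(E_i)=\infty$, then

$$\mathrm P(E_i\text{ infinitely often})\ge\limsup_n\Big(\sum_{i\le n}\mathrm P(E_i)\Big)^2\Big/\sum_{i,i'\le n}\mathrm P(E_i\cap E_{i'}).$$

Hence infinitely many $E_{m,z}$ occur almost surely. ∎

We shall use the following theorem of Solecki [12]. If $\mathcal I$ is a family of closed subsets of a Polish space, then an analytic set which cannot be covered by countably many members of $\mathcal I$ contains a $G_\delta$ set with the same property.

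THEOREM 3.1. *Suppose that* (A) *and* (B) *hold and that the Borel set $A\subset G$ does not satisfy* (C). *Then $A\cap D\ne\emptyset$ with probability one. Consequently* (1.4) *holds.*

PROOF. Fix $\varepsilon$ for which (C) fails, and call a set *small* if countably many $\varepsilon$-thin sets cover it. The closure of an $\varepsilon$-thin set is $\varepsilon$-thin. By Solecki's theorem, $A$ contains a $G_\delta$ set $A'$ which is not small.

Remove from $A'$ all rational open balls $O$ for which $A'\cap O$ is small. The part removed is small, so the remainder $A^*$ is a nonempty $G_\delta$ set. If a rational ball $O$ meets $A^*$, then $A^*\cap O$ is not $\varepsilon$-thin, for otherwise $A'\cap O$ would be small.

Take $x_0\in A^*$, and let $U,a,\gamma$ be as in Lemma 3.1. Let $O_m$ be the interior of $\{x:|\tilde\eta_{2^m}(x)-\eta(x)|\ge\gamma\}$. For a rational ball $O\subset U$ meeting $A^*$, let $F_m$ be a maximal $r_m$-separated subset of $A^*\cap O$. Then $|F_m|\ge N(A^*\cap O,r_m)$. By Lemma 3.1, almost surely $O_m$ meets $A^*\cap O$ for infinitely many $m$.

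Thus, almost surely, for every $M$ the open set $\bigcup_{m\ge M}O_m$ contains a dense subset of $A^*\cap U$. The space $A^*\cap U$ is nonempty and completely metrizable. By Baire's theorem one of its points lies in infinitely many $O_m$, and this point belongs to $D$. ∎

COROLLARY 3.1. *Under* (A) *and* (B), *the relation* (1.2) *holds at $x\in G$ if and only if $\sum_mR(\varepsilon b_m)<\infty$ for all $\varepsilon\in(0,1]$. If $nh(n)^d\asymp(\log n)^\beta$ with $\beta>0$, this is equivalent to $\mathrm EZ^{1+1/\beta}<\infty$.*

PROOF. Take $A=\{x\}$ in (1.4). In the special case $b_m\asymp m^\beta$. Summation of the upper bound of Lemma 2.1, with $q>1+1/\beta$, gives at most $C_\varepsilon\mathrm EZ^{1+1/\beta}$. If this moment is infinite, then $\sum_mb_mT(b_m)=\infty$, and the lower bound of Lemma 2.1 gives $\sum_mR(b_m)=\infty$. ∎

## 4. The Hausdorff measure of the exceptional set

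In this section $\varphi:(0,\infty)\to(0,\infty)$ is continuous and nondecreasing, $\varphi(0+)=0$, and $\varphi(r)/r^d$ is nonincreasing. The measure $\mathcal H^\varphi$ is defined by coverings with balls, a ball of radius $r$ having weight $\varphi(r)$. We write $\mathcal H^s$ when $\varphi(r)=r^s$, and $\mathcal H^0$ for counting measure.

For $B=B(x,r)$ put $B^\varphi=B(x,\varphi(r)^{1/d})$. The mass transference principle (Theorem 2 in [18]) is the following statement. If the radii of the balls $B_i$ tend to zero and $\limsup B_i^\varphi$ has full Lebesgue measure in $\mathbb R^d$, then $\mathcal H^\varphi(B\cap\limsup B_i)=\mathcal H^\varphi(B)$ for every ball $B$.

THEOREM 4.1. *Suppose that* (A) *holds, and put*

$$S_\varphi(\varepsilon)=\sum_m\varphi(r_m)r_m^{-d}R(\varepsilon b_m).$$

1) *If $S_\varphi(\varepsilon)<\infty$ for all $\varepsilon\in(0,1]$, then $\mathcal H^\varphi(D)=0$ with probability one.*

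2) *If* (B) *holds and $S_\varphi(\varepsilon)=\infty$ for some $\varepsilon\in(0,1]$, then with probability one $\mathcal H^\varphi(D\cap O)=\mathcal H^\varphi(O)$ for every open subset $O$ of $\mathbb R^d$ contained in $G$.*

PROOF. 1) Fix $\delta=1/l$ and a unit cube $Q$. For each $m$ cover $Q$ by at most $Cr_m^{-d}$ balls of radius $r_m$, and retain those with $(m,\delta)$-bad centre. By (2.5), the total weight of the retained balls has finite expectation, so it is finite almost surely. For every $M$, the retained balls with $m\ge M$ cover $D_\delta\cap Q$. Hence $\mathcal H^\varphi(D_\delta\cap Q)=0$, and Lemma 2.3 gives the assertion.

2) Let $x_0$ be an interior point of $G$. Take $U,a,\gamma$ from Lemma 3.1, shrinking $U$ so that $U\subset G$. Put $\rho_m=\varphi(ar_m)^{1/d}$. Then $\rho_m\to0$ and $\rho_m^d\ge a^d\varphi(r_m)$. Multiplication of $\varphi$ by a constant does not affect the assertion, so we may suppose that $\rho_m\ge\sqrt d\,r_m$.

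Let $\mathcal B$ be the random family of balls $B(z,ar_m)$, with $m\ge1$ and $z\in U\cap r_m\mathbb Z^d$, for which (3.1) holds. A point of $U$ lying in infinitely many of them belongs to $D$.

For fixed $x\in U$, let $F_m=U\cap r_m\mathbb Z^d\cap B(x,\rho_m)$. For large $m$, the cubes of side $r_m$ centred at the points of $F_m$ cover $B(x,\rho_m/2)$. Thus $|F_m|\ge c\varphi(r_m)r_m^{-d}$. By Lemma 3.1, almost surely $x\in B^\varphi$ for infinitely many $B\in\mathcal B$. By Fubini's theorem, almost surely this holds for Lebesgue almost all $x\in U$.

To obtain full measure in $\mathbb R^d$, we adjoin some nonrandom balls. For each $l$, take finitely many balls of radius $1/(2l)$, centred in the compact set $\{x:|x|\le l,\ \operatorname{dist}(x,U)\ge1/l\}$, whose transforms $B^\varphi$ cover that set. These balls do not meet $U$. The mass transference principle applies to the enlarged family, and gives $\mathcal H^\varphi(D\cap B)=\mathcal H^\varphi(B)$ for every ball $B\subset U$.

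Countably many such $U$ cover the interior of $G$. If $\varphi(r)/r^d\to\infty$ as $r\to0$, every ball has infinite $\mathcal H^\varphi$-measure. Otherwise $\mathcal H^\varphi$ is a multiple of Lebesgue measure. The assertion for open sets follows in either case. ∎

COROLLARY 4.1. *Suppose that* (A) *and* (B) *hold, that $G$ has an interior point, and that $h(n)=n^{-\lambda}$ with $0<\lambda<1/d$.*

1) *Let $0\le s\le d$ and $p=(1-\lambda s)/(1-\lambda d)$. Then almost surely $\mathcal H^s(D)=0$ if $\mathrm EZ^p<\infty$, and $\mathcal H^s(D)>0$ if $\mathrm EZ^p=\infty$.*

2) *Let $T(y)\asymp y^{-\alpha}$ with $\alpha>1$, and put $s_0=(1-\alpha(1-\lambda d))/\lambda$. Almost surely, $D$ is empty if $s_0<0$, and is nonempty with Hausdorff dimension $s_0$ if $s_0\ge0$. A Borel set $A\subset G$ almost surely avoids $D$ if its packing dimension is less than $d-s_0$, and almost surely meets $D$ if it is greater.*

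PROOF. 1) Here $r_m^{s-d}=b_m^{p-1}$, and $b_m$ grows geometrically. By Lemma 2.1 with $q>p$, the series $\sum_mb_m^{p-1}R(\varepsilon b_m)$ converges exactly when $\mathrm EZ^p<\infty$. For $s>0$ apply Theorem 4.1.

For $s=0$ apply (1.4). If the series converges, all bounded sets are $\varepsilon$-thin. If it diverges, $\varepsilon$-thin sets are nowhere dense, so a ball in $G$ violates (C).

2) Lemma 2.1 with $q>\alpha$ gives $R(t)\asymp t^{1-\alpha}$, and so $R(\varepsilon b_m)\asymp r_m^{d-s_0}$. The assertions on $D$ follow from Theorem 4.1 and part 1). A bounded set is $\varepsilon$-thin if its upper box dimension is less than $d-s_0$, and only if that dimension is at most $d-s_0$. Packing dimension is the infimum, over countable covers, of the supremum of the upper box dimensions. Hence (1.4) gives the last assertion. ∎

*Remark 4.1.* For the customary bandwidth $n^{-1/(d+4)}$, the dimension in part 2) is $d+4-4\alpha$.

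Exceptional points also occur with bounded responses. If (A) and (B) hold with $Z\equiv2$, then $R(t)=e^{-t/2}$ for $t\ge2$. Suppose that $nh(n)^d\asymp\sqrt{\log n}$ and that $G$ has an interior point. Then (1.2) holds at every $x\in G$, and yet $D$ has Hausdorff dimension $d$ almost surely.

## 5. The case of an arbitrary distribution

We now assume neither (A) nor (B), and $X$ need not have a density. Let $K\ge0$ be a bounded nonincreasing function of $|u|$ with $\int K=1$. Call $x$ *regular* if, as $h\to0$,

$$\liminf\frac{\mathrm EK_{x,h}(X)}{h^d}>0,\qquad\frac{\mathrm E|Y|K_{x,h}(X)}{\mathrm EK_{x,h}(X)}=O(1),\qquad\frac{\mathrm EYK_{x,h}(X)}{\mathrm EK_{x,h}(X)}\to\eta(x).\tag{5.1}$$

Whenever $\mathrm E|Y|<\infty$, almost every $x$ with respect to the law of $X$ is regular (Lemma 2.2 in [7] and Lemma 1 in [10]). If $X$ has a density, the argument of Theorem 1A in [1] shows that every $x\in G$ near which $\mathrm E(|Y|\mid X=\cdot)$ is bounded is regular.

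Let $(X_i,V_i)$ be independent copies of $(X,V)$, where $V\ge0$. In this section a ball may be open or closed. Let $\mathcal C$ be the class of sets $B\times(v,\infty)$ with $B$ a ball. It is a Vapnik–Chervonenkis class: it cuts at most $(l+1)^w$ subsets from any $l$ points, where $w$ depends only on $d$. Let $J(S)$ be the number of $i\le n$ with $(X_i,V_i)\in S$, and let $M(S)=\mathrm EJ(S)$.

The first lemma is a form of the classical relative deviation bound, proved by the usual symmetrization. We need a right side linear in $M(\Gamma)$.

LEMMA 5.1. *Let $0<\delta<1$ and $q\ge1$, and let $\Gamma=Q\times(v_0,\infty)$ with $Q$ a cube. For all $n$ and all $u\ge1$,*

$$\mathrm P\{|J(S)-M(S)|>\delta(M(S)+u)\text{ for some }S\in\mathcal C,\ S\subset\Gamma\}\le CM(\Gamma)u^{-q},$$

*where $C$ depends only on $d,\delta,q$.*

PROOF. The event implies $J(\Gamma)+M(\Gamma)>\delta$, so Markov's inequality settles the case $u<2/\delta^2$. Let $u\ge2/\delta^2$. If $M(\Gamma)\ge u^q$ there is nothing to prove. If $M(\Gamma)\le u^{-q}$, the event implies $J(\Gamma)\ge2$, which has probability at most $M(\Gamma)^2\le M(\Gamma)u^{-q}$.

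Suppose then that $u^{-q}<M(\Gamma)<u^q$. Let $J'$ be the counts of an independent second sample. For fixed $S$, Chebyshev's inequality shows that $|J'(S)-M(S)|\le\delta(M(S)+u)/2$ with probability at least $1-1/(\delta^2u)\ge1/2$.

If this holds for a set $S$ realizing the event, then $\Delta=|J(S)-J'(S)|$ satisfies

$$\Delta>\delta(M(S)+u)/2,\qquad J(S)+J'(S)\le4(M(S)+u)+\Delta\le9\Delta/\delta .$$

Hence $\Delta^2>\delta^2u\,(J(S)+J'(S))/18$.

Condition on the two samples and interchange corresponding observations independently with probability $1/2$. By Hoeffding's inequality, the last relation has conditional probability at most $2e^{-\delta^2u/36}$ for each $S$. The probability in the lemma is therefore at most

$$4e^{-\delta^2u/36}\,\mathrm E(J(\Gamma)+J'(\Gamma)+1)^w\le Ce^{-\delta^2u/36}(1+u^q)^w\le Cu^{-2q}\le CM(\Gamma)u^{-q}.\qquad∎$$

Put $S_n(B)=\sum_{i\le n}V_i1\{X_i\in B\}$ and $\psi(t)=\min(t,t^q)$.

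LEMMA 5.2. *For $0<\delta<1$, $q\ge1$, $b>0$ and every cube $Q$,*

$$\mathrm P\{|S_n(B)-\mathrm ES_n(B)|>\delta(\mathrm ES_n(B)+b)\text{ for some ball }B\subset Q\}\le Cn\,\mathrm E[\psi(V/b);X\in Q],$$

*where $C$ depends only on $d,\delta,q$.*

PROOF. We have $S_n(B)=\int_0^\infty J(B\times(v,\infty))\,dv$. For $l\ge0$, apply Lemma 5.1 with $\delta/4$ and $2q$ in place of $\delta$ and $q$, and with $u=2^{l/2}$ and $v_0=2^{-l-1}b$. The exceptional probabilities add up to at most

$$Cn\sum_{l\ge0}2^{-lq}\,\mathrm P(X\in Q,\ V>2^{-l-1}b)\le Cn\,\mathrm E[\min(1,V/b)^q;X\in Q].$$

Outside these events, use the $l$th bound for $2^{-l-1}b<v\le2^{-l}b$. The range $0<v\le b$ then contributes to $|S_n(B)-\mathrm ES_n(B)|$ at most

$$\frac\delta4\Big(\mathrm ES_n(B)+b\sum_{l\ge0}2^{-l-1}2^{l/2}\Big)\le\frac\delta4(\mathrm ES_n(B)+2b).$$

For every $B\subset Q$, the range $v>b$ contributes at most $\sum_{i\le n}(V_i-b)_+1\{X_i\in Q\}$ plus the mean of this sum. By Markov's inequality, this exceeds $\delta b/2$ with probability at most $4\delta^{-1}n\,\mathrm E[(V/b-1)_+;X\in Q]$. Both $\min(1,t)^q$ and $(t-1)_+$ are at most $\psi(t)$, so the lemma follows. ∎

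THEOREM 5.1. *Let $0<\lambda<1/d$ and $1<p\le1/(1-\lambda d)$, and define $s$ by* (1.6). *Let $(X,Y)$ have any distribution with $\mathrm E|Y|^p<\infty$, and let $K$ be as above. With probability one there is a set $E$ with $\mathcal H^s(E)=0$ such that*

$$\tilde\eta_n(x)\to\eta(x)$$

*for every regular $x\notin E$ and every sequence $h(n)\to0$ with $\liminf n^\lambda h(n)>0$. In particular, the bandwidth may depend on $x$ and on the data.*

PROOF. Let $V$ be one of $1,Y^+,Y^-$. Fix $q>p$ and $\delta\in\{1/2,1/3,\dots\}$. As in Etemadi's proof [8] of the strong law, we use nonnegativity and the subsequence $n_j=\lceil(1+\delta)^j\rceil$. For $j,l\ge0$ put

$$\rho_{j,l}=2^ln_j^{-\lambda},\qquad b_{j,l}=n_j\rho_{j,l}^d=2^{ld}n_j^{1-\lambda d}.$$

Partition $\mathbb R^d$ into cubes of side $\rho_{j,l}$. Call one of them *bad* if the event of Lemma 5.2 occurs for the concentric closed cube of side $3\rho_{j,l}$, with $n=n_j$ and $b=b_{j,l}$.

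The enlarged cubes have bounded overlap, and (1.6) gives $n_j\rho_{j,l}^s=2^{l(s-dp)}b_{j,l}^p$. Hence

$$\mathrm E\sum_{j,l}\ \sum_{\text{bad cubes}}\rho_{j,l}^s\le C\sum_l2^{l(s-dp)}\,\mathrm E\sum_jb_{j,l}^p\,\psi(V/b_{j,l})\le C\,\mathrm EV^p<\infty.\tag{5.2}$$

For the second inequality, note that the inner terms equal $Vb_{j,l}^{p-1}$ when $b_{j,l}\le V$, and $V^qb_{j,l}^{p-q}$ otherwise. Since $1<p<q$, both parts are dominated by geometric series with sum at most $CV^p$, uniformly in $l$. Also $s<dp$.

Let $E_{V,\delta}$ be the set of points which lie in bad cubes for infinitely many $j$. By (5.2), $\mathcal H^s(E_{V,\delta})=0$ almost surely. (If $s=0$, there are finitely many bad cubes and the set is empty.) Let $E$ be the union of these sets over $V$ and $\delta$.

Take $x\notin E$ and $j$ large. For a ball $B$ with centre $x$ and any radius $r$, use the least $l$ with $\rho_{j,l}\ge r$. The cube containing $x$ is not bad, so

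$$|S_{n_j}(B)-\mathrm ES_{n_j}(B)|\le\delta\{\mathrm ES_{n_j}(B)+2^dn_j(r^d+n_j^{-\lambda d})\}.\tag{5.3}$$

For $0<t<K(0)$, the set $\{K_{x,h}>t\}$ is a ball with centre $x$ and radius $h\varrho(t)$, where $\int_0^{K(0)}\varrho(t)^d\,dt<\infty$. Put $e_V(h)=\mathrm EVK_{x,h}(X)$. Integration of (5.3) over $t$ gives, for all $h>0$,

$$\Big|\frac1{n_j}\sum_{i\le n_j}V_iK_{x,h}(X_i)-e_V(h)\Big|\le\delta\{e_V(h)+C(h^d+n_j^{-\lambda d})\},\tag{5.4}$$

where $C$ depends only on $K$ and $d$.

Let $n_j\le n\le n_{j+1}$ and $h=h(n)\ge cn^{-\lambda}$. For this fixed $h$, the sum over $i\le n$ lies between the sums over $i\le n_j$ and $i\le n_{j+1}$. Moreover $n_{j+1}\le(1+2\delta)n_j$ for large $j$. Applying (5.4) at $j$ and $j+1$, we obtain for large $n$

$$\Big|\frac1n\sum_{i\le n}V_iK_{x,h}(X_i)-e_V(h)\Big|\le C\delta\{e_V(h)+h^d\},$$

with $C$ independent of $\delta$. If $x$ is regular, then $e_V(h)+h^d=O(e_1(h))$ by (5.1). Since $\delta$ is arbitrarily small, the left side is $o(e_1(h))$ for $V=1,Y^+,Y^-$. Therefore

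$$\tilde\eta_n(x)-\frac{\mathrm EYK_{x,h(n)}(X)}{\mathrm EK_{x,h(n)}(X)}\to0,$$

and the last condition in (5.1) completes the proof. ∎

*Remark 5.1.* The relation (1.6) is best possible. Let $X$ be uniform on a cube, let $K$ have compact support, let $h(n)=n^{-\lambda}$, and let $Y$ be centred and independent of $X$. All interior points of the cube are regular. By Corollary 4.1, the conclusion of Theorem 5.1 fails almost surely for every such $Y$ with $\mathrm E|Y|^p=\infty$. A smaller value of $s$ corresponds to some $p'>p$, and is excluded by taking $\mathrm E|Y|^p<\infty=\mathrm E|Y|^{p'}$.

If $X$ has a density, $E$ is also null for the law of $X$. A singular design may charge sets of $\mathcal H^s$-measure zero, and for such designs Theorem 5.1 complements the almost everywhere theorems of [10] and [14] without containing them.
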